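# A short proof, and a correction, of the characterization of the holonomic tangent space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ríos-Zertuche described the derivatives of families of holonomic measures by three linear conditions. We show that this description is false as printed, because its positivity condition must also be tested on functions of finite smoothness. We give a short proof of the corrected equivalence for all holonomic measures and all mild distributions. The families come from one separation argument in a Hilbert space and one explicit formula. The same proof describes the derivatives of families of positive measures and of probabilities on any manifold.

## 1. Introduction

This note concerns the velocities of curves of holonomic measures on $T^nM=TM\oplus\dots\oplus TM$; definitions are recalled in Section 3. The main theorem of [7], Theorem 19, asserts that a mild distribution $\eta$ is the derivative at $t=0$ of a family of holonomic measures through $\mu$ if, and only if, the following hold:

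- **(Pos)** $\langle\eta,f\rangle=0$ whenever $f\in C_c^\infty$ is nonnegative and vanishes on $\operatorname{supp}\mu$.
- **(Hol)** $\langle\eta,d\omega\rangle=0$ for every $\omega\in\Omega^{n-1}(M)$.
- **(Prob)** $\langle\eta,1\rangle=0$.

Its one-sided version uses Condition **(Pos⁺)**, which is (Pos) with "$\ge0$" in place of "$=0$".

**This statement is false as printed**, and it needs two repairs.

First, the three conditions are not sufficient (Section 1.1). One must impose (Pos), near each point, on functions of class $C^k$ for some finite $k$. We call the resulting condition (FPos).

Second, in the necessity part the derivative must also be tested on $1$ and on the forms $d\omega$. The proof in [7] does this, although the statement there mentions only compactly supported functions (Remark 5).

We prove the repaired equivalence with no further hypotheses (Theorem 4). Since (FPos) is necessary, this establishes the printed existence claim in every instance in which it is true. With the printed conditions unchanged, we also obtain the family in two situations:

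- for all $\mu$ and $\eta$, if the derivative is tested on any prescribed countable set of functions (Proposition 6);
- for all test functions, if $\eta$ has order at most one or $\operatorname{supp}\mu$ is suitably regular (Proposition 7). This covers every explicit variation used in the applications in [7].

Section 2 treats positive measures on a manifold, and Section 4 adds the holonomy constraint. The whole proof of the main theorem consists of Section 2.2 and Section 4.1. Section 5 gives some special cases.

### 1.1. Introductory example: an obstruction that smooth functions miss

Let $M=\mathbb R/\mathbb Z$ and $n=1$, with coordinates $(x,v)$ on $TM=M\times\mathbb R$. Put
$$g(x)=1+\sum_{j\ge2}2^{-j}\,\bigl|\sin\pi(x-1/j)\bigr|^{2j+1}.$$
The $j$th term is $C^{2j}$ everywhere and smooth away from $1/j$, but it is not $C^{2j+1}$ near $1/j$. For fixed $k$ and $2j\ge k$, its $C^k$ norm is $O(2^{-j}j^k)$. Hence, for each $k$, the function $g$ is $C^k$ on some neighborhood of $0$. It is not $C^{2j+1}$ near $1/j$, so it is $C^\infty$ on no neighborhood of $0$.

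Let $p=(0,g(0))$, and define
$$\int f\,d\mu=c\int_0^1 f(x,g(x))\,\frac{dx}{g(x)},\qquad \langle\eta,f\rangle=-\partial_v^2f(p),$$
where $c$ makes $\mu$ a probability. The support of $\mu$ is the graph of $g$. The measure is holonomic, since $\int d\phi\,d\mu=c\int_0^1\phi'\,dx=0$ for $\phi\in C^\infty(M)$.

The distribution $\eta$ has compact support and annihilates functions that are affine in $v$. It is therefore mild and satisfies (Hol) and (Prob).

It also satisfies (Pos). Indeed, let $f\ge0$ be smooth and vanish on the graph of $g$. Then $\partial_vf$ vanishes on the graph too. If $\partial_v^2f(p)$ were nonzero, the implicit function theorem applied to $\partial_vf$ would make $g$ smooth near $0$.

Now take any $k\ge2$. Let $\chi\ge0$ be a smooth cutoff, equal to $1$ near $p$, with sufficiently small support. Then
$$f(x,v)=\chi(x,v)\,(v-g(x))^2$$
is a nonnegative $C^k$ function that vanishes on $\operatorname{supp}\mu$, and $\langle\eta,f\rangle=-2$. By the necessity part of Theorem 1 below, $\eta$ is not even a one-sided derivative of a family of positive measures starting at $\mu$.

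This contradicts Theorems 11 and 19 of [7] and their one-sided versions, as well as Theorem 4 and Corollary 13 of [8].

### 1.2. Related literature

For $n=1$, holonomic measures come from the theory of action-minimizing measures; see Mather [5], Bangert [1] and Bernard [2]. The problem of describing their derivatives, and those of positive measures, was taken up by Ríos-Zertuche in [6, 7]. The argument in [7] uses the structure theorem for distributions, smoothing along flows, finite differences at each point, and a measurable superposition of the resulting families. None of these is needed here. We do borrow from [7] the idea of cancelling a boundary by reflecting and dilating velocities.

The closest earlier work, and the simplest earlier argument we know, is the same author's later paper [8], which treats positive measures and probabilities. It shows that the velocities of curves in a convex set form the *sequential* closure of the tangent cone, and it computes the closure of that cone by the Hahn–Banach theorem. We follow this strategy, and our Lemma 3 is a stripped-down form of [8, Theorem 1].

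To identify the two closures, [8, Lemma 7] asserts that the norm dual to $C^k$ induces the weak* topology on its balls. This fails: $\partial^k\delta_{1/j}\to\partial^k\delta_0$ weakly, but not in that norm. The example above shows that the two closures can differ. We instead separate in a Sobolev space, where closure and sequential closure agree, so no comparison of topologies is needed. We have not found this step, Condition (FPos), or the example in the literature.

The method of [8] is applied in [9] to compactly supported, time-dependent closed measures, with a different class of test functions. We make no claim about that setting.

## 2. Derivatives of families of positive measures

### 2.1. Distributions and test functions

Let $P$ be a second countable smooth manifold of dimension $m$ without boundary. All measures are Borel and finite on compact sets, and we write $\langle\sigma,f\rangle=\int f\,d\sigma$. Fix any locally finite partition of unity $(\psi_i)_{i\ge1}$ by nonnegative functions in $C_c^\infty(P)$. For a distribution $\eta$ and $h\in C^\infty(P)$, set
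$$\langle\eta,h\rangle=\sum_i\langle\eta,\psi_ih\rangle$$
whenever the series converges.

We say that $\eta$ has *order at most $k$* on a coordinate neighborhood $U$ if $|\langle\eta,f\rangle|\le C\|f\|_{C^k}$ for some $C$ and all $f\in C_c^\infty(U)$. By mollification, $\eta$ then extends uniquely to $C^k_c(U)$ with the same bound.

For a positive measure $\mu$, let
$$\mathscr F^k_\mu(U)=\{f\in C^k_c(U): f\ge0,\ f=0\text{ on }\operatorname{supp}\mu\}.$$
The corrected positivity conditions are the following.

- **(FPos)** For each point there are a coordinate neighborhood $U$ and a finite $k$ such that $\eta$ has order at most $k$ on $U$ and $\langle\eta,f\rangle=0$ for all $f\in\mathscr F^k_\mu(U)$.
- **(FPos⁺)** The same holds with $\langle\eta,f\rangle\ge0$.

One may always shrink $U$ and increase $k$. Hence $\eta$ satisfies (FPos) exactly when both $\eta$ and $-\eta$ satisfy (FPos⁺).

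We use three textbook facts.

- *Separation* [10, Theorem 3.4]. If a point of a real normed space lies outside a closed convex cone, some continuous linear functional is nonnegative on the cone and negative at the point.
- *Sobolev embedding* [3, Theorem 9.17]. If $s>k+m/2$, the elements of the Hilbert space $H^s(\mathbb R^m)$ are $C^k$ functions, and $\|f\|_{C^k}\le C\|f\|_{H^s}$.
- *Banach–Steinhaus* [10, Theorem 2.6]. A pointwise bounded family of continuous linear functionals on a Fréchet space is equicontinuous.

### 2.2. Variations

**Theorem 1.** *Let $\mu$ be a positive measure and $\eta$ a distribution on $P$. Condition (FPos) is necessary and sufficient for the existence of positive measures $(\mu_t)_{t\in\mathbb R}$ with $\mu_0=\mu$ and*
$$\frac{d}{dt}\Big|_{t=0}\langle\mu_t,f\rangle=\langle\eta,f\rangle\tag{1}$$
*for all $f\in C_c^\infty(P)$. If moreover $\mu$ is a probability and $\langle\eta,1\rangle=0$, the $\mu_t$ can be chosen to be probabilities. The same holds for families $(\mu_t)_{t\ge0}$ and one-sided derivatives, with (FPos⁺) in place of (FPos).*

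Let $\mathscr C_\mu$ be the convex cone of compactly supported signed measures $\sigma$ such that $\sigma\ge-c\mu$ for some $c\ge0$.

**Lemma 2.** *If $\eta$ satisfies (FPos⁺), there are $\sigma_j\in\mathscr C_\mu$ such that $\langle\sigma_j,f\rangle\to\langle\eta,f\rangle$ for all $f\in C_c^\infty(P)$, and also for $f=1$ when $\langle\eta,1\rangle$ is defined.*

*Proof.* Take $U$ and $k$ as in (FPos⁺), regard $U$ as a subset of $\mathbb R^m$, and let $0\le\psi\in C_c^\infty(U)$. Let $\Gamma\subset\mathscr C_\mu$ be the convex cone generated by $-\psi\mu$ and the point masses $\psi\delta_p$. Put $H=H^s(\mathbb R^m)$ with $s>k+m/2$. By Sobolev embedding, $\psi\eta$ and the elements of $\Gamma$ belong to $H^*$.

Suppose that $\psi\eta$ is not in the norm closure of $\Gamma$. Separation gives $f\in H^{**}=H$ with
$$\psi f\ge0,\qquad \int\psi f\,d\mu\le0,\qquad\langle\eta,\psi f\rangle<0.\tag{2}$$
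The first two inequalities imply $\psi f\in\mathscr F^k_\mu(U)$, so the third contradicts (FPos⁺). Thus some sequence in $\Gamma$ converges to $\psi\eta$ in $H^*$. It converges on every $f\in C^\infty(P)$, because $f$ agrees near $\operatorname{supp}\psi$ with an element of $H$.

Each $\psi_i$ is a finite sum of such functions $\psi$. Hence there are $\sigma_{ij}\in\mathscr C_\mu$, supported in $\operatorname{supp}\psi_i$, with
$$\lim_{j\to\infty}\langle\sigma_{ij},f\rangle=\langle\eta,\psi_if\rangle\qquad\text{for all }f\in C^\infty(P).$$
Passing to a subsequence for each $i$, we may assume $|\langle\sigma_{ij},1\rangle-\langle\eta,\psi_i\rangle|\le j^{-2}$.

Put $\sigma_j=\sum_{i\le j}\sigma_{ij}$. Convergence on $C_c^\infty(P)$ follows because a compact set meets only finitely many of the sets $\operatorname{supp}\psi_i$. Convergence on $1$ follows because $\langle\sigma_j,1\rangle$ is within $1/j$ of $\sum_{i\le j}\langle\eta,\psi_i\rangle$. ∎

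**Lemma 3.** *Let $\mathscr K$ be a convex set of positive measures containing $\mu$. Let $\rho_j$ be signed measures converging to $\eta$ on $C_c^\infty(P)$, with $\mu+\varepsilon_j\rho_j\in\mathscr K$ for some $\varepsilon_j>0$. Then $\eta$ is the one-sided derivative of a family $(\mu_t)_{t\ge0}$ in $\mathscr K$ with $\mu_0=\mu$.*

*Proof.* By convexity we may assume that $\varepsilon_j$ decreases strictly to $0$. Set $\mu_t=\mu+t\rho_j$ for $\varepsilon_{j+1}<t\le\varepsilon_j$, and $\mu_t=\mu$ for the remaining $t\ge0$. On the $j$th interval, $(\mu_t-\mu)/t=\rho_j$. ∎

*Proof of Theorem 1.* A two-sided family with derivative $\eta$ amounts to two one-sided families with derivatives $\eta$ and $-\eta$. It therefore suffices to treat the one-sided case.

For sufficiency, take $\sigma_j$ from Lemma 2 and apply Lemma 3 with $\rho_j=\sigma_j$. For probabilities, use $\rho_j=\sigma_j-\langle\sigma_j,1\rangle\mu$ instead.

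For necessity, let $U$ be a ball that is relatively compact in a chart. The functionals $q_j=j(\mu_{1/j}-\mu)$ converge pointwise to $\eta$ on the Fréchet space of smooth functions supported in $\overline U$. By Banach–Steinhaus, there are $k$ and $C$, independent of $j$, such that
$$|\langle q_j,f\rangle|\le C\|f\|_{C^k}$$
on that space. The limit $\eta$ obeys the same bound. By mollification, the bound and the convergence $\langle q_j,f\rangle\to\langle\eta,f\rangle$ extend to all $f\in C^k_c(U)$. If $f\in\mathscr F^k_\mu(U)$, then $\langle q_j,f\rangle=j\langle\mu_{1/j},f\rangle\ge0$, and so $\langle\eta,f\rangle\ge0$. ∎

## 3. Preliminaries on holonomic measures

We use the setting of [7]. Let $M$ be a compact oriented Riemannian manifold without boundary, and let $n\ge1$. Points of $T^nM$ are written $(x,v_1,\dots,v_n)$ with $v_i\in T_xM$. A form $\alpha\in\Omega^n(M)$ is regarded as a smooth function on $T^nM$.

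A positive measure $\mu$ on $T^nM$ is *mild* if $\int|v_1\wedge\dots\wedge v_n|\,d\mu<\infty$. It is *holonomic* if it is a mild probability and $\langle\mu,d\omega\rangle=0$ for all $\omega\in\Omega^{n-1}(M)$. Holonomic measures form a convex set. A distribution $\eta$ is *mild* if the series defining $\langle\eta,\alpha\rangle$ converges absolutely for every $\alpha\in\Omega^n(M)$.

For $a\in\mathbb R$, let $R_a(x,v_1,v_2,\dots,v_n)=(x,av_1,v_2,\dots,v_n)$. The construction below rests on the identity
$$\alpha\circ R_a=a\,\alpha,\qquad\alpha\in\Omega^n(M).\tag{3}$$

## 4. The holonomic tangent space

### 4.1. Two-sided and one-sided variations

**Theorem 4.** *Let $\mu$ be a holonomic measure and $\eta$ a mild distribution on $T^nM$. The following are equivalent.*

1. *There are holonomic measures $(\mu_t)_{t\in\mathbb R}$ with $\mu_0=\mu$ such that (1) holds for all $f\in C_c^\infty(T^nM)$, for $f=1$, and for $f=d\omega$ with $\omega\in\Omega^{n-1}(M)$.*
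2. *The distribution $\eta$ satisfies (FPos), (Hol) and (Prob).*

*The same holds for families $(\mu_t)_{t\ge0}$ and one-sided derivatives, with (FPos⁺) in place of (FPos).*

**Remark 5.** Including $1$ and $d\omega$ among the test functions only strengthens the existence statement. With compactly supported test functions alone, (Hol) would not be necessary. To see this, on $T(\mathbb R/\mathbb Z)$ take
$$\mu_t=(1-t^2)\,\delta_{(0,t)}+t^2\,\delta_{(0,\,t-1/t)}\qquad(0<|t|<1),$$
and $\mu_t=\delta_{(0,0)}$ for all other $t$. These probabilities lie in one fiber and have mean velocity zero, so they are holonomic. Their derivative on $C_c^\infty$ is $f\mapsto\partial_vf(0,0)$, which violates (Hol).

*Proof of Theorem 4.* As before, it suffices to treat the one-sided case. For any holonomic family, the left side of (1) vanishes when $f=1$ or $f=d\omega$. For these functions, (1) is thus equivalent to (Prob) and (Hol). Condition (FPos⁺) is necessary by Theorem 1.

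Conversely, assume the three conditions. It remains to find a holonomic family satisfying (1) on $C_c^\infty(T^nM)$. Take $\sigma_j$ from Lemma 2, with Jordan decomposition $\sigma_j^+-\sigma_j^-$. Choose $a_j>j\,|\sigma_j|(T^nM)$ and put
$$\tau_j=\frac{(R_{-a_j})_*\sigma_j^++(R_{a_j})_*\sigma_j^-}{a_j},\qquad c_j=\langle\sigma_j+\tau_j,1\rangle,\qquad\rho_j=\sigma_j+\tau_j-c_j\mu .$$

The measure $\tau_j$ is positive and compactly supported, with total mass less than $1/j$. Hence $c_j\to\langle\eta,1\rangle=0$, and $\rho_j\to\eta$ on $C_c^\infty(T^nM)$.

By (3), $\sigma_j+\tau_j$ annihilates all $n$-forms. So $\rho_j$ annihilates all exact $n$-forms, and it annihilates $1$ by the choice of $c_j$. Since $\sigma_j+\tau_j\in\mathscr C_\mu$, the measure $\mu+\varepsilon\rho_j$ is positive and mild for small $\varepsilon>0$, and is therefore holonomic. Lemma 3 now gives the family. ∎

### 4.2. Variations under the original conditions

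The printed conditions become exactly right if the family is allowed to depend on a countable set of test functions. That set may be dense.

**Proposition 6.** *Let $\mu$ be holonomic and $\eta$ mild. Conditions (Pos), (Hol) and (Prob) hold if, and only if, for every sequence $f_1,f_2,\ldots\in C_c^\infty(T^nM)$ there is a holonomic family through $\mu$ that satisfies (1) for all the $f_l$, for $1$, and for all $d\omega$. The one-sided statement holds with (Pos⁺).*

*Proof.* Again we treat the one-sided case. If $f\ge0$ vanishes on $\operatorname{supp}\mu$, then $\langle\mu_t,f\rangle\ge0=\langle\mu_0,f\rangle$. Taking $f_1=f$ shows that (Pos⁺) is necessary. The other two conditions are necessary as before.

For sufficiency, set $f_0=1$, fix $j$, and let $\psi=\psi_1+\dots+\psi_j$. Define $\Gamma$ as in Lemma 2, and map $\Gamma$ and $\psi\eta$ to $\mathbb R^{j+1}$ by evaluation on $f_0,\dots,f_j$. If the image of $\psi\eta$ were outside the closure of the image of $\Gamma$, separation would give a linear combination $f$ of $f_0,\dots,f_j$ satisfying (2). Now $\psi f$ is smooth, so this contradicts (Pos⁺).

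Hence some $\sigma_j\in\mathscr C_\mu$ satisfies
$$|\langle\sigma_j,f_l\rangle-\langle\eta,\psi f_l\rangle|\le1/j\qquad(0\le l\le j).$$
It follows that $\langle\sigma_j,f_l\rangle\to\langle\eta,f_l\rangle$ for every $l\ge0$. The construction in Theorem 4, applied to these $\sigma_j$, gives the required family. ∎

## 5. Examples

### 5.1. Cases in which smooth functions suffice

In the following cases, Theorems 1 and 4 hold with the positivity conditions of [7] unchanged.

**Proposition 7.** *Let $S=\operatorname{supp}\mu$. Suppose that each point of $P$ has a coordinate neighborhood $U$ on which one of the following holds:*

- *(a) $\eta$ has order at most one;*
- *(b) $S\cap U$ is contained in the closure of the interior of $S$ (for instance, it is empty);*
- *(c) $S\cap U$ is a smooth embedded submanifold.*

*Then (Pos) is equivalent to (FPos), and (Pos⁺) is equivalent to (FPos⁺).*

*Proof.* It suffices to treat the one-sided conditions. A partition of unity shows that (FPos⁺) always implies (Pos⁺).

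For the converse, shrink $U$ so that $\eta$ has order at most $r$ on it, with $r=1$ in case (a). It is enough to find $k\ge r$ such that every $f\in\mathscr F^k_\mu(U)$ is a $C^r$ limit of functions in $\mathscr F^\infty_\mu(U)$.

In cases (a) and (b), take $k=r$. All derivatives of $f$ of order at most $r$ vanish on the compact set $Z=S\cap\operatorname{supp}f$. In (a) this is because $f$ has a minimum there, and in (b) it follows by continuity. We use the standard cutoff argument of [4, Theorem 2.3.3]. Take smooth functions $0\le\chi_\varepsilon\le1$, equal to $1$ near $Z$ and supported within distance $\varepsilon$ of $Z$, with $\partial^I\chi_\varepsilon=O(\varepsilon^{-|I|})$. On their supports, Taylor's formula gives $\partial^If=o(\varepsilon^{r-|I|})$ for $|I|\le r$. Hence $(1-\chi_\varepsilon)f\to f$ in $C^r$. These functions are nonnegative and compactly supported in $U\setminus S$, so mollifying them gives the approximation.

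In case (c), we may assume by (b) that the point lies in $S$. Choose coordinates $(x,y)$ in which $U$ is a cube and $S\cap U=\{y=0\}$, and take $k=r+2$. Since $f$ and $df$ vanish on $\{y=0\}$, Taylor's formula gives $f=\sum_{i,l}y_iy_lh_{il}$ with $h_{il}\in C^r(\mathbb R^m)$. Choose smooth $h^\varepsilon_{il}$ within $\varepsilon$ of $h_{il}$ in $C^r(\overline U)$, and choose $0\le\chi\in C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}f$. The functions
$$\chi\cdot\Bigl(\sum_{i,l}y_iy_lh_{il}^\varepsilon+m\varepsilon|y|^2\Bigr)$$
are smooth, are bounded below by $f$, vanish on $S$, and tend to $f$ in $C^r$. ∎

The distribution in Section 1.1 has order two, so the bound in (a) is sharp.

### 5.2. Homology-preserving variations

**Proposition 8.** *The family in Theorem 4 can be chosen so that $\langle\mu_t,\alpha\rangle=\langle\mu,\alpha\rangle$ for all $t$ and all $\alpha\in\Omega^n(M)$. In particular, its homology class is constant.*

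*Proof.* The one-sided family constructed above satisfies $\langle\mu_t,\alpha\rangle=b_t\langle\mu,\alpha\rangle$, where $b_t=1-tc_j$ for $\varepsilon_{j+1}<t\le\varepsilon_j$ and $b_t=1$ otherwise. Thus $b_t=1+o(t)$, and $b_t>0$ if the $\varepsilon_j$ are small enough.

By (3), the mild probabilities $(R_{1/b_t})_*\mu_t$ agree with $\mu$ on all $n$-forms. For $f\in C_c^\infty(T^nM)$ we have $\sup|f\circ R_{1/b_t}-f|=O(|b_t-1|)=o(t)$, so the derivative is unchanged. The two-sided case follows by joining two one-sided families. ∎

This proves the conjecture in [7, Section 5.1] with (FPos⁺) in place of (Pos⁺). The replacement is needed, since the distribution of Section 1.1 annihilates all $1$-forms.
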